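\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE Pricing Sustains More Traffic Than Jamming\\ in Random Access with Anonymous Selfish Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish users of a random access channel can be disciplined by \emph{pricing}, which charges them money, or by \emph{intervention}, which jams their packets or acknowledgments. We compare the two schemes over all protocols and all rules. The model is the collision channel with Poisson arrivals and public ternary feedback. Users are anonymous, minimize expected delay plus fees, may adapt in every slot and may send noise. An arrival rate is sustained if, after an initial outage of any length, some rule has an exact Nash equilibrium whose costs have a bounded moment of order greater than one. We prove that intervention sustains every rate up to $0.275$ packets per slot and no rate above $0.375$. Pricing sustains every rate up to $0.42$, provided that the value of time is known and fees can be billed after delivery. The capacity of intervention is therefore positive, but strictly smaller than that of pricing and than that of compliant users.
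\end{abstract}

\section{Introduction}

A random access protocol asks its users to wait, and a selfish user would rather transmit. One remedy is to charge for access. Another, introduced by Park and van der Schaar \cite{PS12}, is \emph{intervention}: a device listens to the channel and destroys part of the traffic according to an announced rule. Intervention needs no payment system, so a designer would like to know whether it can replace pricing.

Canzian, Xiao, Zorzi and van der Schaar \cite{CXZS} asked this question for slotted-Aloha, with a device that jams acknowledgments (ACKs). With perfect monitoring they found intervention to be optimal. With noisy monitoring, and everybody aware of the noise, their numerical results favor pricing in large networks. That comparison concerns linear prices, affine intervention rules and users who choose a transmission probability once. It leaves open whether the disadvantage belongs to those rules and that protocol, or to intervention itself. Adaptive users and ternary monitoring are also named as open directions in \cite{PS10}.

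In this paper we answer the question for the classical model of a large network, an infinite population with Poisson arrivals. The designer chooses any protocol and any rule, and a user may follow any adaptive strategy. Monitoring is imperfect because the device hears only the channel. Unlike in \cite{CXZS}, users are anonymous: addresses can be forged, so one user can pose as two. Users minimize expected delay plus fees, and can send noise. Let $\lambda_I$ and $\lambda_P$ be the suprema of the arrival rates at which intervention and pricing admit a stable Nash equilibrium after every initial outage, where stability means a bounded moment of some order $p>1$. We prove that
\[
0.275\;\le\;\lambda_I\;\le\;0.375\;<\;0.42\;\le\;\lambda_P .
\]
The last bound uses fees billed after delivery and a known value of time.

The paper has two main parts. The first is the upper bound. While the backlog is large, new users cannot be served at once, or old users would pose as new ones. Nor can they be left unidentified, or everybody would compete under several identities. Almost every packet must then be heard once, lose its ACK, and be sent again later. Above rate $3/8$ there are too few slots for this.

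The second part constructs equilibria. The difficulty with intervention is that a second identity is deterred only if it delays the whole queue, and idling the channel for every new identity would waste a constant share of it. We pause the queue only for the \emph{excess} of arrivals over a threshold close to their mean. The marginal penalty is then large and the average loss is as small as we wish.

With compliant users, splitting algorithms \cite{Cap} reach rate $0.487$ \cite{Gal}, and the capacity with ternary feedback is at most $0.568$ \cite{TL}. With selfish users, MacKenzie and Wicker \cite{MW} obtain stability from transmission costs and a publicly known backlog. Fiat, Mansour and Nadav \cite{FMN} and Christodoulou et al.\ \cite{CLP,CGNRS} study one batch of known size, with deadlines or transmission costs. We know of no published bound on stable throughput that covers all jamming rules, and of no published stable equilibrium for adaptive anonymous users that relies on jamming alone. Table~\ref{tab:1} summarizes the comparison.

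Several ideas are borrowed. Bounding a reward slot by slot follows the converses of Molle \cite{Mol} and of Mikhailov and Tsybakov \cite{MT}, and Lemma~\ref{lem:slot} is a variant of their kind of estimate. Posing as several users is the Sybil attack \cite{Dou}. Computing a user's terms as if that user were absent is the pivot principle of mechanism design \cite{Gro}.

Section~\ref{sec:sys} describes the channel and Section~\ref{sec:game} the design problem. Section~\ref{sec:limit} gives the upper bound. Section~\ref{sec:design} constructs the two schemes and compares them. Section~\ref{sec:con} concludes.

\begin{table}
\centering
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Scheme} & \textbf{Rate achieved} & \textbf{Upper bound} & \textbf{Requirements}\\ \hline
Compliant users & $0.487$ \cite{Gal} & $0.568$ \cite{TL} & Obedience\\ \hline
Pricing & $0.42$ & not studied here & Billing, known value of time\\ \hline
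Intervention & $0.275$ & $0.375$ & A device that jams and polls\\ \hline
\end{tabular}
\caption{Stable arrival rates, in packets per slot.}
\label{tab:1}
\end{table}

\section{System model}\label{sec:sys}

Time is divided into slots $t=1,2,\dots$, and we assume the following.
\begin{itemize}
\item In each slot an independent Poisson number of users arrives, with mean $\lambda\in(0,1]$. Each has one packet and can transmit from the next slot on.
\item In each slot a user stays silent, sends its packet or sends noise, at no cost. A packet has a header of $h\ge0$ bits, which the sender fills as it likes. The number $h$ is fixed.
\item The \emph{outcome} of a slot is \emph{idle} if nobody transmits. It is a \emph{single}, with its header, if one packet and nothing else is sent. Otherwise it is a \emph{collision}.
\item A single is acknowledged, and its sender is \emph{delivered} and leaves. If the ACK is jammed, the packet counts as lost, as in \cite{CXZS}, and the sender stays.
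\item Outcomes, ACKs and the announcements of the device form the public history $H_t$, which all users know.
\item Nobody can transmit in slots $1,\dots,t_0$. This \emph{outage} creates an initial backlog.
\end{itemize}

\section{Game model and design problem formulation}\label{sec:game}

A strategy selects an action from the user's arrival slot, its private coins and the public history. A \emph{protocol} is a strategy recommended to everybody. It is an \emph{equilibrium} if no user, whatever its arrival slot, can lower its expected cost while the others comply. As usual in Poisson games \cite{Mye}, the others form the Poisson population of Section~\ref{sec:sys}. The \emph{delay} of a user is its delivery slot minus its arrival slot.

\subsection{Pricing}

Nothing is jammed. A pricing rule charges each delivered user a nonnegative fee, which depends on its delivery slot and on the outcomes, possibly including later ones. The cost of a user is its delay plus its fee. Fees are thus measured in slots, so the designer must know the users' common value of time.

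\subsection{Intervention}

The device observes the outcomes and has private coins. An intervention rule tells it when to jam an ACK, when to send noise and what to announce. There are no fees. The cost of a user is its delay, and multiplying it by a private value of time changes nothing.

\subsection{The design problem}

A protocol is \emph{stable} if, for some $p>1$, the $p$th moment of the cost of a compliant user is bounded uniformly in its arrival slot. A scheme \emph{sustains} $\lambda$ if for every $t_0\ge0$ some rule of that scheme has a stable equilibrium. The rule, the protocol, $p$ and the bound may all depend on $\lambda$ and $t_0$. We write $\lambda_P$ and $\lambda_I$ for the suprema of the rates sustained by pricing and by intervention.

\section{A limit for all intervention rules}\label{sec:limit}

Represent the coins of a user by a uniform seed in $[0,1]$. Its \emph{type} $y$ consists of its arrival slot $s(y)$ and its seed. The population $\omega$ is a Poisson process of types, with intensity measure $\mu$. We use the Mecke equation \cite[Ch.~4]{LP}: for measurable $f\ge0$,
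\begin{equation}
\E\sum_{\substack{y_1,\dots,y_j\in\omega\\ \text{distinct}}}f(y_1,\dots,y_j;\omega)
=\int\E f(y_1,\dots,y_j;\omega+y_1+\dots+y_j)\,d\mu^j .
\label{eq:mecke}
\end{equation}

Fix a rule and a protocol. A type is \emph{hidden at $t$} if a compliant user of that type, facing $H_t$, would have transmitted only in slots whose outcome was a collision. Types that have not yet arrived are hidden. Adding hidden types to $\omega$ does not change $H_t$. A user $y\in\omega$ is \emph{redundant at $t$} if it is hidden at $t$ for the history generated by $\omega-y$.

Let $\mathcal F_t$ be generated by $H_t$ and by the types of the senders of the singles up to slot $t$. The first lemma limits what one slot can accomplish, and does not involve incentives.

\begin{lemma}\label{lem:slot}
Let $A$ be an $\mathcal F_{t-1}$-measurable set of types that are hidden at $t-1$ and transmit in slot $t$. Put $m=\mu(A)$, and let $J$ be the number of users with type in $A$.
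\begin{itemize}
\item[(a)] If $m\ge4j$ for an integer $j\ge1$, then $\Prob(J\le j+1\mid\mathcal F_{t-1})\le2^{2-j}$.
\item[(b)] Let $\alpha$, $\beta$ and $\gamma$ indicate that slot $t$ is a single from outside $A$, a single from $A$, and not a collision, respectively. Then
$\E[\alpha+\frac56(\beta+m\gamma)\mid\mathcal F_{t-1}]\le1$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Condition on $\mathcal F_{t-1}$, and assume $m>0$, since $m=0$ is trivial. Let $I$ be the number of other users that transmit, and let $q(k,i)=\Prob(J=k,I=i)$. Adding a type of $A$ raises $J$ by one and changes neither $I$ nor the conditioning. By (\ref{eq:mecke}),
\begin{equation}
(k+1)\,q(k+1,i)\ge m\,q(k,i).
\label{eq:ratio}
\end{equation}
If $m\ge4j$, this gives $\Prob(J=k)\le2^{k-2j}$ for $k\le2j$, and (a) follows.

For (b), write $q(1,0)=m\,q(0,0)+q'$ with $q'\ge0$. Iterating (\ref{eq:ratio}),
\[
1\ge\Prob(I=1)+\Prob(I=0)\ge q(0,1)e^m+q(0,0)e^m+q'\,\frac{e^m-1}{m}.
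\]
The expectation in (b) is at most
\[
q(0,1)\left(1+\tfrac56m\right)+q(0,0)\,\tfrac56(2m+m^2)+q'\,\tfrac56(1+m).
\]
We compare term by term. Clearly $1+\frac56m\le e^m$. The maximum of $(2m+m^2)e^{-m}$ is at $m=\sqrt2$ and is below $1.18$. Finally, $(e^m-1)/m\ge1+\frac m2+\frac{m^2}6=\frac56(1+m)+\frac16(1-m)^2$.
\end{IEEEproof}

Incentives enter through a single deviation, in which a user runs a second copy of the protocol.

\begin{lemma}\label{lem:copy}
Consider a stable equilibrium of an intervention rule, and fix $a\ge t_0$ and $T<\infty$. Let an event $G$ and a function $\phi$ from types to $[0,1]$ be determined by $H_a$, with $\phi$ supported on types that are hidden at $a$ and arrive by slot $T$. Let $B_t$ count the users that arrive by slot $a$ and are not delivered by slot $t$. Let $Z_t$ be the sum of $\phi$ over the users that are redundant at $a$ and are not delivered by slot $t$. Then, with $\mu(\phi)=\int\phi\,d\mu$,
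\[
\sum_{t\ge a}\E[\one_G B_tZ_t]\;\ge\;\sum_{t\ge a}\E[\one_G B_t\,\mu(\phi)].
\]
\end{lemma}

\begin{IEEEproof}
A user $y$ with $s(y)\le a$ deviates as follows. It draws a type $z$ from $\mu$, restricted to $s(z)\le T$ and normalized, and complies up to slot $a$. If it is still present and $G$ holds, then with probability $\phi(z)$ it acts from then on for both $y$ and $z$. When one of them transmits, it does what that one does. When both transmit, it sends noise.

Since $z$ is hidden, the history is that of the compliant population $\omega+y+z$ until $y$ or $z$ is delivered, and at that moment the deviator is delivered. Write $D$ for delivery slots. The deviation is not profitable, so after averaging over the seed of $y$,
\[
\int\E\Big[\one_G\phi(z)\sum_{t\ge a}\one\{D_y>t,\,D_z>t\}(\omega+y+z)\Big]d\mu(z)
\ge\E\Big[\one_G\,\mu(\phi)\sum_{t\ge a}\one\{D_y>t\}(\omega+y)\Big].
\]
Integrate over $y$ and apply (\ref{eq:mecke}) to both sides. Including the pairs with $y=z$ only enlarges the left side.
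\end{IEEEproof}

Lemma~\ref{lem:copy} will show that, during congestion, almost all arriving types stop being hidden, almost all arriving users send a single, and almost none of them is delivered soon. If old users are delivered at rate $\delta$, Lemma~\ref{lem:slot} then gives $\delta+\frac56(\lambda+\lambda)\le1$. For $\lambda>3/8$ this forces $\delta<\lambda$. The proof must also exclude rules that deter deviations through rare but enormous delays.

\begin{proposition}\label{prop:upper}
Let $\lambda>3/8$. If $t_0$ exceeds a constant that depends only on $\lambda$ and $h$, then no intervention rule has a stable equilibrium.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\section{Stable equilibria}\label{sec:design}

Both designs use the tree algorithm \cite{Cap} and ignore headers. The notation of this section is independent of that of Section~\ref{sec:limit}. A \emph{geometric} variable equals $n\ge1$ with probability $2^{-n}$.

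\subsection{Trees and blocks}

After the outage, group the slots into frames $w=0,1,\dots$ of three slots, and let $F(w)$ be the first slot of frame $w$. The first $r$ slots of a frame are \emph{contention slots}, with $r=3$ for pricing and $r=2$ for intervention. Window $0$ is the initial backlog. Window $w\ge1$ consists of the arrivals of frame $w-1$, whose mean number is $x=3\lambda$.

Each window has a binary tree. Its root becomes pending at the start of frame $w$, and a collision at a node makes both children pending. Each contention slot probes the first pending node, ordered by window and then depth first, with child $0$ before child $1$. If no node is pending, the slot is \emph{void}. A compliant user draws an infinite key of fair bits. It sends its packet whenever the probed node belongs to its window and is a prefix of its key.

A single at a node is a \emph{ticket}. A collision node with fewer than two tickets below it is a \emph{defect}, which only a deviation can cause. Let $c_w$ be the number of collisions in tree $w$, and $k_w$ the number of its tickets and defects. The tree has $2c_w+1$ nodes.

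Window $w$ \emph{closes} if its root is probed in slot $F(w)$ and is not a collision. Cutting after each closing window divides the windows into \emph{blocks}. No slot is void between the first and the last root of a block. Hence the block that starts at $s$ ends at the least $e\ge s$ with
\begin{equation}
(r-1)(e-s)=2(c_s+\dots+c_e).
\label{eq:block}
\end{equation}

Let ticket $i$ lie in window $w_i$, in the block that starts at $s_i$. Let $g_i$ count the collision nodes that have exactly two tickets below them, one of which is $i$. The \emph{reduced data} of $i$ are obtained by subtracting $1$ from $k_{w_i}$ and $g_i$ from $c_{w_i}$. Let $e_i\ge w_i$ be the end of the block according to (\ref{eq:block}) with the reduced data. Let $K_i$ and $C_i$ be the sums of the unreduced $k_w$ and $c_w$ over $s_i\le w\le e_i$. In particular, $(r-1)(e_i-s_i)\le2C_i$.

\begin{lemma}\label{lem:mom}
Let all users comply, with $r=2$ and $\lambda\le0.275$, or with $r=3$ and $\lambda\le0.42$. The blocks after the first are i.i.d. The length and the totals of $k_w$ and $c_w$ of the block containing a given window have all moments bounded, uniformly in that window.
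\end{lemma}

\begin{IEEEproof}
For $w\ge1$ we have $\E c_w=\sum_{d\ge0}2^d[1-(1+x2^{-d})e^{-x2^{-d}}]$, which increases with $x$. The terms with $d\ge3$ total at most $x^2/8$. Evaluating the other three gives $\E c_w<0.49$ at $x=0.825$ and $\E c_w<0.99$ at $x=1.26$. Thus $2\E c_w<r-1$.

Each additional user adds at most a geometric number of collisions, so $k_w$ and $c_w$ have exponential moments. By (\ref{eq:block}), a block ends at a first passage of a random walk with negative drift, so its length and totals have exponential tails. For the block containing $w$, sum over its possible starts $s$, noting that its length must exceed $w-s$.
\end{IEEEproof}

Now tag one user, give it any strategy, and let the others comply. The \emph{plain} trees are those that the others would generate alone. Let $[s,e]$ be the plain block that contains the tagged user's window, with $k$ users and $c$ collisions. The trees before $s$ are complete before the tagged user can act, and every actual tree contains the plain one. A ticket of the tagged user is \emph{clean} if it is that user's only ticket in $[s,e]$ and these windows have no defect. A compliant user obtains a clean ticket.

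We may assume that the tagged user is delivered almost surely, since otherwise its expected cost is infinite. All trees are then finite.

\begin{lemma}\label{lem:tag}
There are a random integer $n\ge0$ and an event $\mathcal A$ with the following properties. Both are determined once the first altered tree in $[s,e]$ is complete, or tree $e$ if none is altered.
\begin{itemize}
\item[(a)] The windows $[s,e]$ contain at least $c+n$ collisions.
\item[(b)] A clean ticket $i$ has $e_i=e$, $K_i=k+1$, $C_i=c+n$ and $g_i=n$, and then $\mathcal A$ holds exactly when $n=0$.
\item[(c)] Any other ticket $i$ of the tagged user with $s_i=s$ has $e_i\ge e$, and $[s,e_i]$ contains a defect or a second ticket of that user.
\item[(d)] If $\Gamma$ is an independent geometric variable, then $n+\one_{\mathcal A}\Gamma$ is geometric, even conditionally on the plain trees and on the coins that the tagged user and the device have used.
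\end{itemize}
\end{lemma}

\begin{IEEEproof}
The first node of $[s,e]$ whose outcome the tagged user changes is a leaf of a plain tree. If there is no such node, or if the leaf is idle in the plain tree, let $n=0$ and let $\mathcal A$ hold.

Otherwise the single of some user $j$ has become a collision node $u_0$. Given a collision node $u_m$ containing $j$, let $u_{m+1}$ be its child that contains $j$. Read the tagged user's action at child $0$ of $u_m$ as a guess of the next bit of $j$'s key: the guess is $0$ if it transmits and $1$ if it does not. If the guess is wrong, stop with $n=m+1$ and let $\mathcal A$ fail. If it is right but $u_{m+1}$ is not a collision, stop with $n=m+1$ and let $\mathcal A$ hold. Otherwise continue.

The nodes $u_0,\dots,u_{n-1}$ are new collisions, which gives (a). The bits of $j$ below $u_0$ are independent of the plain trees, and each is unrevealed when it is guessed. So $n+\one_{\mathcal A}\Gamma$ is the time of the first failure in a sequence of fair trials, which gives (d).

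Every new collision node has at most one compliant ticket below it. It is therefore a defect or lies above a ticket of the tagged user. A stop with $\mathcal A$ and $n\ge1$ leaves the defect $u_{n-1}$. Hence a clean ticket either fills an idle leaf, or shares exactly the nodes $u_0,\dots,u_{n-1}$ with $j$ alone. In both cases its reduced data on $[s,e]$ are plain, which gives (b).

The reduced data of any ticket of the tagged user are at least the plain data, so $e_i\ge e$. If $w_i\le e$, the rest of (c) follows from the definition of a clean ticket. If $w_i>e$, the block has been lengthened by a new collision in $[s,e]$, which again yields a defect or a second ticket.
\end{IEEEproof}

\subsection{Pricing design}

Take $r=3$. A ticket is a delivery, so nobody has two. Give ticket $i$ the \emph{due date}
\[
F(s_i)+3C_i+6\cdot\one\{g_i=0\text{ or }[s_i,e_i]\text{ contains a defect}\}.
\]
A user delivered in a void slot gets the due date $F(e')+6$, where $e'$ ends the next block. The fee is the due date minus the delivery slot. It is nonnegative, because the trees of $[s_i,e_i]$ have at most $3C_i+1$ nodes, probed in consecutive slots from $F(s_i)$ on.

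\begin{proposition}\label{prop:price}
For $\lambda\le0.42$ and every $t_0$, the tree protocol is a stable equilibrium of this pricing rule.
\end{proposition}

\begin{IEEEproof}
The cost of the tagged user is its due date minus its arrival slot. We claim that the due date is at least
\begin{equation}
F(s)+3c+3(n+2\cdot\one_{\mathcal A}).
\label{eq:due}
\end{equation}
A clean ticket gives equality, by Lemma~\ref{lem:tag}(b). So does a void slot of frame $s-1$, because $e=s+c$. For any other ticket with $s_i=s$, use parts (a) and (c). By (\ref{eq:block}), later blocks start at window $s+c+n+1$ or beyond, and every due date is at least three slots after the start of its block. This covers later tickets and later void slots.

By part (d), the mean of (\ref{eq:due}) is $\E[F(s)+3c]+6$ for every strategy. Compliance attains it, and Lemma~\ref{lem:mom} gives stability.
\end{IEEEproof}

\subsection{Intervention design}

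Take $r=2$, and call the third slot of frame $w$ \emph{data slot $w$}. The device jams every ACK, except in data slots for which it has polled a ticket. A compliant user sends its packet when its ticket is polled. It remains to schedule the polls. Fix a large integer $N$, put
\[
M=100N,\qquad R=21M,\qquad Z=M(R+4),
\]
and then fix a much larger integer $L\ge R$. The schedule has three ingredients.

\emph{Spreading large blocks.} For each block, the device privately draws independent geometric variables $\Gamma_1,\Gamma_2,\dots$ and a uniform permutation $\pi_\ell$ of $\{1,\dots,\ell\}$ for every $\ell$. If $i$ is the $\rho_i$th ticket of its block, define
\[
\ell_i=K_i+C_i+\sum_{j<K_i}\Gamma_j+\one\{g_i=0\}\,\Gamma_{K_i},\qquad v_i=\ell_i^2+\pi_{\ell_i}(\rho_i).
\]
For a block with totals $K$ and $C$, let $V=(K+C+\Gamma_1+\dots+\Gamma_{K+1}+2)^2$. The $v_i$ of a block are distinct and smaller than $V$. Put $\psi(v)=Zv^2$ if $v\ge(N+1)^2$, and $\psi(v)=0$ otherwise. A ticket is \emph{ordinary} if $\ell_i\le N$, that is, if $\psi(v_i)=0$.

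\emph{Pauses.} Let $\bar u=L\lfloor u/L\rfloor$. There is an \emph{alarm} at window $u$ if $\sum_{\bar u\le w<u}(k_w-x)<-L^{2/3}/2$. Define
\begin{align*}
p_u={}&\one\{u=\bar u\}\bigg[M\Big(L^{2/3}+\sum_{w=u}^{u+L+R-1}(k_w-x)\Big)^{+}+\Big(\sum_{w=u}^{u+L+R-1}c_w-L\Big)^{+}\bigg]\\
&+\one\{\text{alarm at }u\}\,M\sum_{w=u}^{u+R-1}k_w ,
\end{align*}
and $P_u=p_0+\dots+p_u$, with $P_u=0$ for $u<0$. The first term usually grows by $M$ with each extra ticket, although its mean is $o(L)$. The second waits for the trees on which the first depends. The third takes over when traffic has been so light that the first might vanish.

\emph{The queue.} Let
\[
d_u=\frac{u}{20}+1.1\sum_{w<u}k_w+\sum_{\text{blocks ending before }u}\psi(V),\qquad
I_u=\max_{0\le u'\le u}\,(u'-d_{u'}-P_{u'-2L}).
\]
Both depend only on the windows before $u$ and on the coins of their blocks. The \emph{target} of ticket $i$ is
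\begin{equation}
\tau_i=4L+I_{s_i}+d_{s_i}+P^{(i)}_{s_i}+\psi(v_i),
\label{eq:target}
\end{equation}
where the superscript $(i)$ means that the pauses are computed from the reduced data of $i$. Round $f$ consists of the data slots $Mf,\dots,Mf+M-1$, and ticket $i$ belongs to round $\lceil\tau_i/M\rceil$. When a round begins, the device assigns its tickets to distinct slots of the round uniformly at random.

\begin{lemma}\label{lem:feas}
Whatever the users do, each target $\tau_i$ is known by the time of data slot $\lceil\tau_i\rceil$, and no round has more than $M$ tickets.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:feas}. A ticket whose target depends on a tree that never ends is never polled.
\end{IEEEproof}

\begin{proposition}\label{prop:int}
For $\lambda\le0.275$ there are $N$ and $L$ such that, for every $t_0$, the protocol is a stable equilibrium of this intervention rule. All moments of the delay are bounded uniformly in the arrival slot.
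\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:int}.
\end{IEEEproof}

\subsection{Comparison between pricing and intervention}

Propositions~\ref{prop:upper}, \ref{prop:price} and \ref{prop:int} together give the main result.

\begin{theorem}
In the model of Sections~\ref{sec:sys} and \ref{sec:game}, for every header length,
\[
0.275\le\lambda_I\le0.375<0.42\le\lambda_P .
\]
\end{theorem}

Up to rate $0.275$, a designer can do without money and without knowing the users' value of time. At rates in $(0.375,0.42]$, pricing recovers from every outage, whereas after a long outage no jamming rule has a stable equilibrium. The reason is that a fee can cancel the advantage of an early success while the packet goes through. Jamming can cancel it only by discarding the packet.

\section{Conclusions}\label{sec:con}

The advantage of pricing in large networks was observed in \cite{CXZS} for particular rules. We have shown that, for anonymous users with Poisson arrivals, pricing has a strictly larger capacity than intervention, however the protocol and the jamming rule are chosen. Intervention still sustains more than half of the rate of the best known algorithms for compliant users, and our construction attains more than $73\%$ of the upper bound. Its delays have very large constants, which we have not tried to reduce.

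The exact value of $\lambda_I$ remains open, and so does its position relative to the Aloha throughput $1/e$. The upper bound uses anonymity, a long initial outage and a moment of order above one. It does not cover devices that authenticate users, systems that only have to start empty, or delays that only have a bounded mean.

\appendices

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Suppose that a stable equilibrium exists. Below, $C$ and $c$ are positive constants that depend only on $\lambda$ and $h$, and $t_0$ is large in terms of these two. Let $N_t$ and $S_t$ count the arrivals and the deliveries up to slot $t$. Put $\epsilon=(\lambda-3/8)/4$, $b_0=t_0$, $b_{k+1}=\lfloor(1+\epsilon)b_k\rfloor$ and
\[
G_k=\{S_{b_k}\le\tfrac38b_k\},\qquad\Theta=\sum_{k\ge0}\Prob(G_k)\,b_k\ln^{21}b_k .
\]
Since $G_0$ is certain, $\Theta\ge1$.

Except with exponentially small probability, at least $(\lambda-2\epsilon)b_k$ users arrive by slot $(1-\epsilon)b_k$. On $G_k$, at least $2\epsilon b_k$ of them then have delay at least $\epsilon b_k$. Stability and Markov's inequality give $\Prob(G_k)=O(b_k^{-p})$, with a constant that depends on the protocol. Hence $\Theta<\infty$ and $\Prob(G_k)\to0$.

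We will prove that
\begin{equation}
\Prob(G_k\setminus G_{k+1})\le C\,\Theta\,b_k^{-1.1}.
\label{eq:exit}
\end{equation}
Summing over later indices gives $\Prob(G_k)\le C\Theta b_k^{-1.1}$. Then $\Theta\le C\Theta\sum_kb_k^{-0.1}\ln^{21}b_k<\Theta$ for large $t_0$, a contradiction.

Fix $k$ and let $\ell=b_{k+1}-b_k$. Call an event \emph{negligible} if its probability is at most $C\exp(-cb_k^{0.1})$. Such events can be absorbed in (\ref{eq:exit}), because $\Theta\ge1$.

\subsection{The remaining delay}

Let $a\in\{b_k,b_{k+1}\}$ and let $B_t$ be as in Lemma~\ref{lem:copy}. Let $Y_t$ count the users that arrive after slot $a$ and are delivered by slot $t$. The sum
\[
U=\sum_{t\ge a}\E[\one_{G_k}B_t]\ln^{20}t
\]
is finite because $p>1$. We show that
\begin{equation}
\sum_{t\ge a}\E[\one_{G_k}B_tY_t]\,t^{-3/4}\le U+1\qquad\text{and}\qquad U\le Ca\Theta .
\label{eq:fwd}
\end{equation}

Apply Lemma~\ref{lem:copy} with $G=G_k$ and $\phi(y)=s(y)^{-3/4}\one\{a<s(y)\le T\}$. Let $X=\sum_{y\in\omega}\phi(y)-\mu(\phi)$. Then $Z_t\le\mu(\phi)+X-\one\{t\le T\}Y_tt^{-3/4}$, so
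\[
\sum_{t=a}^{T}\E[\one_{G_k}B_tY_t]\,t^{-3/4}\le\sum_{t\ge a}\E[\one_{G_k}B_tX^+].
\]
We have $\E e^{10X}\le\exp(100\sum_{s>a}s^{-3/2})\le2$, so $\E(X-\ln t)^+\le2t^{-10}$. Moreover $B_t\le N_a$, and $N_a$ is independent of $X$. The right side is therefore at most $U+1$. Letting $T\to\infty$ proves the first inequality.

Let $\mathcal N_t=\{N_a\le2a+10\ln t\}$. A Chernoff bound gives $\Prob(\mathcal N_t^c)\le t^{-10}$, so by the Cauchy--Schwarz inequality
\begin{equation}
\sum_{t\ge a}\E[N_a^2\,\one_{\mathcal N_t^c}]\ln^{20}t\le1 .
\label{eq:typ}
\end{equation}
We may thus restrict the $t$th term of $U$ to $\mathcal N_t$. Define $i$ by $b_i\le t<b_{i+1}$, and split the sum into three parts.
\begin{itemize}
\item The terms with $t\le20a$ total at most $Ca^2\Prob(G_k)\ln^{20}a\le Ca\Theta$.
\item For $t>20a$ on $G_i$, use $B_t\le Ca\ln t$. These terms total at most $Ca\Theta$.
\item For $t>20a$ outside $G_i$, we have $S_t\ge t/4$ and $N_a\le t/8$. Hence $Y_t\ge t/8$ and $\ln^{20}t\le\frac12Y_tt^{-3/4}$. These terms total at most $(U+1)/2$.
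\end{itemize}
Since $U$ is finite, the second inequality follows.

\subsection{New users are not delivered early}

Take $a=b_k$. Outside a negligible event, $N_a\ge(\lambda-\epsilon)a$. On $G_k$ we then have $B_a\ge3\epsilon a\ge3\ell$, so $B_t\ge\ell$ for $t\le a+2\ell$. If also $Y_{a+\ell}\ge\epsilon\ell$, the slots $a+\ell,\dots,a+2\ell$ contribute at least $\epsilon\ell^3(2a)^{-3/4}$ to $\sum_tB_tY_tt^{-3/4}$. By (\ref{eq:fwd}),
\begin{equation}
\Prob\big(G_k\cap\{Y_{b_{k+1}}\ge\epsilon\ell\}\big)\le C\Theta b_k^{-5/4}.
\label{eq:early}
\end{equation}

\subsection{Few types stay hidden}

Take $a=b_{k+1}$. Let $E$ be the set of types that arrive by slot $a$ and are hidden at $a$. Let $\eta>0$ be a constant that depends only on $\lambda$ and $h$, chosen in the next step. With $G'=G_k\cap\{\mu(E)\ge\eta a\}$, we show that
\begin{equation}
\Prob(G')\le C\Theta a^{-1.1}.
\label{eq:hidden}
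\end{equation}

Put $j=\lceil a^{0.2}\rceil$. Call a slot $t\le a$ \emph{thin} if the types that are hidden at $t-1$ and transmit in $t$ have measure less than $4j$. Let $\Lambda$ be the set of types of $E$ that would have transmitted in at most $a^{0.3}$ thin slots, and put $m=\mu(\Lambda)\le a$. By Markov's inequality, $\mu(E\setminus\Lambda)\le4ja^{0.7}$. Thus $m\ge\eta a/2$ on $G'$.

Let $W$ count the users with type in $\Lambda$ that are redundant at $a$. By (\ref{eq:mecke}), $\E[W\mid H_a]=m$. Likewise, the number of ordered $j$-tuples of these users whose joint removal leaves $H_a$ unchanged has conditional mean $m^j$.

We claim that the event $\mathcal B=\{W>m+2a^{0.9}\}$ is negligible. Say that two users \emph{conflict} if both transmitted in a slot $t\le a$ in which at most $j+1$ users transmitted. By Lemma~\ref{lem:slot}(a), outside a negligible event all such slots are thin. Each of the $W$ users then conflicts with at most $ja^{0.3}$ others.

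Any $j$ of them without mutual conflicts can be removed together, by induction on the slots. Indeed, a slot in which just one of them transmits remains a collision, since that user is redundant. A slot in which several transmit had at least $j+2$ senders, and keeps at least two. Choosing users one at a time gives at least $(W-j-j^2a^{0.3})^j\ge(m+a^{0.9})^j$ such tuples on $\mathcal B$. By Markov's inequality this has conditional probability at most $(1+a^{-0.1})^{-j}$, which proves the claim.

Apply Lemma~\ref{lem:copy} with $G=G'$ and $\phi=\one_\Lambda$:
\begin{equation}
\sum_{t\ge a}\E[\one_{G'}B_t(W-Z_t)]\le\sum_{t\ge a}\E[\one_{G'}B_t(W-m)^+].
\label{eq:back}
\end{equation}
Here $B_t\ge Z_t$, and $Z_t$ falls from $W$ to $0$ in unit steps. Hence
\[
\sum_{t\ge a}B_t(W-Z_t)\ge\sum_{z=0}^Wz(W-z)=\frac{W^3-W}{6}.
\]
By Jensen's inequality given $H_a$, the left side of (\ref{eq:back}) is at least $ca^3\Prob(G')$.

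The right side is at most $2a^{0.9}U+\sum_t\E[\one_{G_k\cap\mathcal B}B_tN_a]$. In the last sum, the terms with $t\le\exp(a^{0.05})$ total at most $\exp(a^{0.05})\E[N_a^2\one_{\mathcal B}]\le1$. For larger $t$ we have $N_a\le12\ln^{20}t$ on $\mathcal N_t$, so by (\ref{eq:typ}) those terms total at most $12U+1$. Together with (\ref{eq:fwd}) this gives $ca^3\Prob(G')\le Ca^{1.9}\Theta$, which is (\ref{eq:hidden}).

\subsection{Counting slots}

Keep $a=b_{k+1}$, and call a type \emph{new} if it arrives in $(b_k,a]$. For $t$ in this interval, let $A_t$ be the set of new types that are hidden at $t-1$ and transmit in $t$. Define $m_t,\alpha_t,\beta_t,\gamma_t$ as in Lemma~\ref{lem:slot}. By part (a) of that lemma, outside a negligible event all slots with $m_t\ge4j$ are collisions. In the other slots the reward of part (b) is at most $1+4j$. By Azuma's inequality, outside a negligible event
\begin{equation}
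\sum_t\alpha_t+\tfrac56\sum_t\beta_t+\tfrac56\sum_tm_t\gamma_t\le(1+\epsilon)\ell .
\label{eq:count}
\end{equation}

Given the coins of the device, the outcomes determine $E$, so there are at most $(2^h+2)^a$ possible sets $E$. A fixed set of measure at most $\eta a$ contains $\epsilon\ell$ or more users with probability at most $(e\eta a/(\epsilon\ell))^{\epsilon\ell}$. Since $\ell\ge\epsilon a/3$, we can choose $\eta\le\epsilon^2/3$ so small that the union of these events is negligible.

Assume that $G_k$ holds and that neither of the events in (\ref{eq:early}) and (\ref{eq:hidden}) does. Outside a negligible event, there are at least $(\lambda-\epsilon)\ell$ new users, and fewer than $\epsilon\ell$ of them have their type in $E$. Each of the others has sent a first single, so $\sum_t\beta_t\ge(\lambda-2\epsilon)\ell$. A new type stops being hidden only by belonging to $A_t$ in a slot without collision, so $\sum_tm_t\gamma_t\ge\lambda\ell-\eta a\ge(\lambda-\epsilon)\ell$.

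Every delivery of an older user has $\alpha_t=1$, and fewer than $\epsilon\ell$ new users are delivered. By (\ref{eq:count}),
\[
S_{b_{k+1}}-S_{b_k}\le\left(1-\tfrac53\lambda+\tfrac92\epsilon\right)\ell=\left(\tfrac38-\tfrac{13}{6}\epsilon\right)\ell .
\]
Thus $G_{k+1}$ holds. This proves (\ref{eq:exit}) and the proposition. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:feas}}\label{app:feas}

Write $s=s_i$. For $z\ge s$, the trees up to $z$ are complete by frame $z+c_s+\dots+c_z$. The target depends on the trees up to $e_i$ and on those up to $\bar s+L+R-1$. The former are complete by frame $s+3C_i$, and the latter by frame $s+3L+p^{(i)}_{\bar s}+g_i$. We have $g_i\le C_i\le\ell_i$ and $3\ell_i\le L+\psi(v_i)$. By the definition of $I_s$,
\[
\tau_i\ge4L+s+p^{(i)}_{\bar s}+\psi(v_i),
\]
which proves the first claim.

Let $\hat\tau_i$ be (\ref{eq:target}) without the term $\psi(v_i)$, and with $k_{w_i}$ reduced but $c_{w_i}$ not. Each $c_w$ enters at most two pauses, so
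\[
\hat\tau_i-2\ell_i\le\tau_i-\psi(v_i)\le\hat\tau_i .
\]
Let $i$ be issued before $i'$. For $u\le s_i$, neither reduction affects the alarm at $u$. The sums in $p_u$ run over intervals that start at $u$, and such an interval contains $w_i$ whenever it contains $w_{i'}$. Therefore
\begin{equation}
\hat\tau_{i'}-\hat\tau_i\ge d_{s_{i'}}-d_{s_i}.
\label{eq:order}
\end{equation}
Within one block, the values $\hat\tau_i$ differ by at most $M(R+2)$.

Suppose that a round has $\nu$ ordinary tickets. Their values $\hat\tau_i$ differ by at most $M+2N$. A block has at most $N$ ordinary tickets, because $\rho_i\le\ell_i$. So at least $\nu-N$ of them precede the last block involved, and (\ref{eq:order}) gives $1.1(\nu-N)\le102N$. Thus $\nu<M$.

Now let $i$ and $i'$ both be non-ordinary. If they share a block and $v_i<v_{i'}$, then
\[
\tau_{i'}-\tau_i\ge Z(2v_{i'}-1)-M(R+2)-2\ell_{i'}>M .
\]
If $i$ lies in an earlier block, with value $V$, then (\ref{eq:order}) gives $\tau_{i'}-\tau_i\ge\psi(V)-\psi(v_i)+\psi(v_{i'})-2\ell_{i'}>M$. Hence a round has at most one non-ordinary ticket. \hfill\IEEEQED

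\section{Proof of Proposition \ref{prop:int}}\label{app:int}

\subsection{A benchmark that no strategy can move}

We use the notation of Lemma~\ref{lem:tag}, and a superscript $\circ$ for quantities computed from the plain trees. The tagged user can be delivered only at a poll of one of its own tickets, since in any other slot it collides or is jammed. Let $\rho\le k+1$ be the rank in the block of its first ticket in the first altered tree of $[s,e]$, or $1$ if there is no such ticket. With the coins of the block that starts at $s$, define
\begin{gather*}
\ell^*=k+1+c+\Gamma_1+\dots+\Gamma_k+n+\one_{\mathcal A}\Gamma_{k+1},\qquad v^*=(\ell^*)^2+\pi_{\ell^*}(\rho),\\
\tau^*=4L+I_s+d_s+P^\circ_s+\psi(v^*),\qquad f^*=\lceil\tau^*/M\rceil .
\end{gather*}

Until $n$, $\mathcal A$ and $\rho$ are determined, every ticket $j$ of this block whose target is known has $K_j\le k$ and $C_j\le c$. By Lemma~\ref{lem:feas}, the device has then used neither $\Gamma_{k+1}$ nor any $\pi_\ell$ with $\ell>k+c+\Gamma_1+\dots+\Gamma_k$. By Lemma~\ref{lem:tag}(d), the law of $f^*$ is therefore the same for every strategy.

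A compliant user has a clean ticket whose reduced data are plain, so its target is $\tau^*$. The mean index of its data slot is
\begin{equation}
M\,\E f^*+(M-1)/2 .
\label{eq:honest}
\end{equation}

\subsection{Incentives}

Let $i$ be any ticket of the tagged user. Its reduced data equal the plain data before $s$ and are at least as large afterwards. Hence $P^{(i)}_{s_i}\ge P^{(i)}_s\ge P^\circ_s$. Also $I_{s_i}\ge I_s$. By Lemma~\ref{lem:tag} there are three cases.
\begin{itemize}
\item If $i$ is clean, then $v_i=v^*$.
\item If $s_i=s$ and $i$ is not clean, then $K_i\ge k+2$ and $C_i\ge c+n$. So $\ell_i>\ell^*$ and $v_i>v^*$.
\item If $s_i>s$, then $d_{s_i}\ge d_s+(s_i-s)/20+\psi(V)$, where the value $V$ of the block that starts at $s$ satisfies $V\ge(\ell^*+1)^2>v^*$.
\end{itemize}
In each case $\tau_i\ge\tau^*$. The only possible gain thus comes from holding two tickets in round $f^*$.

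If $\psi(v^*)>0$, every ticket that is not clean has $\tau_i\ge\tau^*+Z$, so this cannot happen. If $\psi(v^*)=0$, then $e-s=2c\le2N$. A ticket in round $f^*$ must then be ordinary and satisfy $s_i-s<20M$, so $w_i\le s_i+2N<s+R$. Hence two tickets in round $f^*$ imply the event
\[
\mathcal S=\{e<s+R,\text{ and the tagged user has at least two tickets in }[s,s+R)\}.
\]

Let $\mathcal E$ be the event that there is an alarm at $s$ or that
\[
\sum_{s+R\le w<\bar s+L+R}(k^\circ_w-x)\ge R-L^{2/3}/2 .
\]
For each value of $s$, the event that this value and $\mathcal S$ both occur is decided before window $s+R$ is probed. It is thus independent of the at most $L$ Poisson variables in the sum. Chebyshev's inequality gives $\Prob(\mathcal S\cap\mathcal E)\ge\Prob(\mathcal S)/2$ for large $L$.

On $\mathcal S$, the reduced data of each ticket of the tagged user still contain an extra ticket in $[s,s+R)$. If there is an alarm at $s$, this raises $p_s$ by at least $M$. If there is none and $\mathcal E$ holds, the argument of the first positive part in $p^\circ_{\bar s}$ is nonnegative, so $p_{\bar s}$ rises by at least $M$. On $\mathcal S\cap\mathcal E$, therefore, all its tickets belong to rounds after $f^*$.

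Let $\Delta\ge0$ be the index of the data slot in which the tagged user is delivered, minus $Mf^*$. We have shown that $\E[\Delta\one_{\mathcal S}]\ge\frac M2\Prob(\mathcal S)$. Outside $\mathcal S$, the user has at most one ticket in round $f^*$. If it has none, $\Delta\ge M$. If it has one, then by Lemma~\ref{lem:feas} this fact and $\mathcal S$ are settled before the round begins, and the position of the ticket is uniform. Thus $\E\Delta\ge(M-1)/2$, and no strategy improves on (\ref{eq:honest}).

\subsection{Stability}

Consider the plain process. By Lemma~\ref{lem:mom}, $V$ has all moments, and its law does not depend on $N$. Since $Z=O(N^2)$, we can choose $N$ so that $\E\psi(V)\le0.01$ for the blocks after the first.

Group the windows into epochs of length $L$. After the first epoch, the bracket in $p_{\bar u}$ has mean $O(ML^{2/3})$. An alarm has probability at most $4L^{-1/3}$ and is independent of the sum that it multiplies. For large $L$, the mean pause per window is therefore at most $0.01$. None of these choices depends on $t_0$.

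The sequences $I_u$, $d_u$ and $P_u$ are nondecreasing. So the data slot of a compliant user of window $w$ has index at most $w+Q_w+\psi(v^*)+4L+2M$, where
\[
Q_w=I_w+d_w+P_w-w=\max_{u\le w}\big[(d_w-d_u)+(P_w-P_{u-2L})-(w-u)\big].
\]
The moments of $\psi(v^*)$ are uniformly bounded, by Lemma~\ref{lem:mom}.

In the bracket, the $k_{w'}$ are independent. The block terms are at most that of the block containing $u$ plus those of the next $w-u$ blocks, which are i.i.d. The total pauses of the even epochs are independent, and so are those of the odd epochs. All these variables have uniformly bounded moments of every order. Their mean growth per window, with the term $u/20$, is at most $0.05+1.1\cdot0.825+0.02<0.98$.

By Rosenthal's inequality \cite{Ros}, a centered sum of $\nu$ such independent variables has $2q$th moment $O(\nu^q)$. Hence the bracket exceeds $z\ge1$ with probability $O((z+w-u)^{-q})$ for every $q$. Summing over $u$ bounds every moment of $Q_w$, uniformly in $w$. \hfill\IEEEQED

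\end{document}
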